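\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Leb}{\operatorname{Leb}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\Large\textbf{Honest confidence sets for the drift of a non-ergodic Vasicek-type model with unknown noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We observe $dX_t=(\alpha+\theta X_t)dt+dG_t$, $X_0=0$, on $[0,T]$, where $\theta>0$ and the law of the continuous noise $G$ is unknown. Least squares estimates $\theta$ at the rate $e^{\theta T}$. We ask whether this rate is available to honest confidence sets, which must have level $1-\eps$ at every horizon for every noise in a given class. For the class of all noises with stationary increments and $\eps<1/3$ it is not, and the best exponent is $\beta_\eps=\frac{1+\eps}{2(1-\eps)}$. For $\beta<\beta_\eps$, an honest set reaches length $O(e^{-\beta\theta T})$ whenever the noise grows polynomially and $X$ explodes. For $\beta>\beta_\eps$ this is impossible outside a null set of $\theta$, even if the actual noise is Brownian. The full rate is restored, uniformly in the noise once $\theta T$ is large, under an anti-concentration bound that holds for all Gaussian noises and all Hermite noises of bounded order. We also construct honest sets for all Gaussian noises that have stationary increments or are self-similar. Under regularity and decorrelation conditions, they agree asymptotically with the least squares intervals computed from the true covariance. In the self-similar case this holds jointly for $(\theta,\alpha)$, and it applies to fractional, subfractional and bifractional Vasicek processes.
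\end{abstract}

\noindent{\bf 2020 AMS Classification Numbers:} 62F25; 62M09; 60G10; 60G15; 60G22.

\section{Introduction}
Let $G:=\{G_t,t\geq0\}$ be a process with continuous paths and $G_0=0$. Its law is unknown, but it has one of the following invariance properties.
\begin{itemize}
\item[$(\mathcal I)$] For every $h\geq0$, the process $\{G_{h+t}-G_h,t\geq0\}$ has the law of $G$.
\item[$(\mathcal S_\eta)$] For every $a>0$, the process $\{a^{-\eta}G_{at},t\geq0\}$ has the law of $G$. Here $\eta\in(0,1)$.
\end{itemize}
We observe on $[0,T]$ the pathwise solution of
\begin{equation}\label{model}
X_0=0,\qquad dX_t=(\alpha+\theta X_t)dt+dG_t .
\end{equation}
Our interest is in the non-ergodic case $\theta>0$, where we put $\mu:=\alpha/\theta$.

For Gaussian $G$, Es-Sebaiy and Es.Sebaiy \cite{EE} studied the least squares-type estimators
\[
\widetilde\theta_T=\frac{\frac12TX_T^2-X_T\int_0^TX_sds}{T\int_0^TX_s^2ds-\big(\int_0^TX_sds\big)^2},\qquad
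\widetilde\alpha_T=\frac1T\Big(X_T-\widetilde\theta_T\int_0^TX_sds\Big),
\]
and $\widetilde\mu_T=\widetilde\alpha_T/\widetilde\theta_T$. Under conditions on the covariance of $G$ they obtained a joint Cauchy-type and normal limit law. Their proof gives the expansions
\begin{equation}\label{LS}
\frac{X_T(\widetilde\theta_T-\theta)}{2\theta}=V_T+o_P(1),\qquad
T^{1-\eta}(\widetilde\alpha_T-\alpha)=\frac{G_T}{T^\eta}+o_P(1),
\end{equation}
where $V_T=\int_0^Te^{-\theta(T-s)}dG_s$. Let $\sigma_G^2$ and $\lambda_G^2$ be the limiting variances of $V_T$ and $T^{-\eta}G_T$, and let $z_\eps=\Phi^{-1}(1-\eps/2)$ be the normal quantile. Then each of the intervals
\begin{equation}\label{wald}
\widetilde\theta_T\pm\frac{2\theta\sigma_Gz_\eps}{|X_T|},\qquad\qquad
\widetilde\alpha_T\pm\frac{\lambda_Gz_\eps}{T^{1-\eta}}
\end{equation}
has limiting coverage $1-\eps$. The first has length of order $e^{-\theta T}$. However, these intervals depend on the covariance of $G$, and their level is guaranteed only in the limit, for one noise at a time.

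Following \cite{Li}, we call a confidence set \emph{honest} over a class of noises if it covers the parameter with probability at least $1-\eps$, for every $T$, every $(\theta,\alpha)$ and every noise in the class. This paper determines how much length honesty costs. The answer depends on the class.\\

\noindent\emph{\underline{Arbitrary noise with stationary increments}}:\\
Our main result, Theorem \ref{thm-main}, identifies the best exponent for $\eps<1/3$ as
\begin{equation}\label{beta}
\beta_\eps=\frac{1+\eps}{2(1-\eps)}.
\end{equation}
For $\beta<\beta_\eps$ there is a set, honest over all of $(\mathcal I)$, whose length is $O(e^{-\beta\theta T})$ whenever $G$ grows polynomially and $e^{-\theta T}X_T$ has a nonzero limit. For $\beta>\beta_\eps$ no honest set achieves this under Brownian noise, except on a null set of $\theta$. At the $95\%$ level $\beta_\eps=21/38$, so almost half of the exponent is lost.

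The mechanism is as follows. Test a value at distance $\delta$ from $\theta$. The residual then contains a burst of size $\delta e^{\theta t}$, which emerges from the noise at time $\theta^{-1}\log(1/\delta)$. A stationary noise can produce the same burst at a uniformly distributed time. The two can be told apart when $\delta^2e^{\theta T}$ is large, because the burst then reveals its own growth rate. This explains the exponent $1/2$. The rest of \eqref{beta} comes from the largest frequency with which a stationary noise can repeat such bursts.\\

\noindent\emph{\underline{Anti-concentrated noise}}:\\
The noises just described spend long periods far below their standard deviation. Assumption $(\mathcal B_\Delta)$ below excludes this, without restricting the scale or the correlations. It holds for every Gaussian noise and, with $\Delta$ depending on the order, for every Hermite noise. Under $(\mathcal I)$ and $(\mathcal B_\Delta)$, Theorem \ref{thm-rate} gives an honest set of the optimal length $\theta e^{-\theta T}$. The bound is uniform in the noise and in $\alpha$ as soon as $\theta T$ exceeds a constant.\\

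\noindent\emph{\underline{Gaussian noise}}:\\
Here we obtain sets that are honest over all Gaussian noises satisfying $(\mathcal I)$, respectively $(\mathcal S_\eta)$. Under regularity and decorrelation conditions they agree asymptotically with the first interval in \eqref{wald}. Under $(\mathcal S_\eta)$ we obtain an honest region for $(\theta,\alpha)$ that agrees with the product of the two intervals (Theorem \ref{thm-gauss}). The benchmark is least squares; we do not claim efficiency among all estimators.\\

Let us describe earlier work. For $\alpha=0$, the Cauchy limit was proved for fractional noise in \cite{BEO} and for more general Gaussian noise in \cite{EEO}. The fractional Vasicek model was studied by least squares in \cite{XY} and by maximum likelihood in \cite{TXY}. Chen, Gao and Li \cite{CGL} extended the joint law of \cite{EE} to seven further Gaussian noises. All these results are limit theorems for a fixed noise.

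In discrete time, the limit law of least squares at an explosive root depends on the distribution of the errors \cite{Anderson}. For independent errors, the bootstrap is asymptotically valid \cite{BMMT} and adaptive estimators exist \cite{KP}. Gaussian ARMA errors are treated in \cite{Blu}. Finite-sample intervals for independent Gaussian errors are given in \cite{Vovk}. Magdalinos and Petrova \cite{MP} obtain asymptotic coverage uniformly in the root, under conditions on the innovations, and \cite{LPY} gives asymptotic tests of explosiveness under long memory. Finite-sample size control under unrestricted stationary Gaussian errors has been studied for fixed regressors by P\"otscher and Preinerstorfer \cite{PP}. We know of no earlier result on the optimal length of honest sets at an explosive root under unrestricted serial dependence.

Several ingredients have classical origins. Comparing the last residual with earlier ones is the idea of Andrews' end-of-sample test \cite{Andrews}. Bounding a stationary probability by a frequency along a path goes back to Kac \cite{Kac}. The telescoping in Lemma \ref{lem-log} is familiar from \cite{LW}. The lower bound is a mixture argument in the tradition of \cite{BS}.

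Section \ref{sec-aux} collects auxiliary results. Section \ref{sec-main} treats the three classes in turn, and Section \ref{sec-appl} gives examples. The Appendix states the standard inequalities that we use.

\section{Notations and auxiliary results}\label{sec-aux}
We write $P_{\theta,\alpha,G}$ for the law of $X$, and $\|y\|$ for the norm of $L^2[0,1]$. The letter $C$ denotes constants that may change from line to line. Confidence sets are assumed jointly Borel in the path and the parameter. Integrals of $C^1$ functions against $dG$ or $dX$ are defined by integration by parts. A \emph{Gaussian noise} is a centered continuous Gaussian process that starts at $0$ and is not identically zero.

Let $\theta>0$. If the paths of $G$, or its $L^2(\Omega)$ norms, grow polynomially, we can define
\[
U_t:=\theta\int_0^\infty e^{-\theta u}(G_{t+u}-G_t)du,\qquad \xi:=\mu+U_0 .
\]
Solving \eqref{model} gives
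\begin{equation}\label{rep}
X_t=\xi e^{\theta t}-\mu-U_t,\qquad dG_t=\theta U_tdt-dU_t .
\end{equation}
Under $(\mathcal I)$ the process $U$ is stationary. Our anti-concentration assumption is the following.
\begin{itemize}
\item[$(\mathcal B_\Delta)$] $G$ is centered, continuous in $L^2(\Omega)$ and not identically zero. Every nonzero $Z$ in the closed linear span of $1$ and $\{G_t,t\geq0\}$ satisfies
\[E\log Z^2\geq\log EZ^2-\Delta .\]
\end{itemize}
If $EZ^2=1$, then $E\log^+Z^2\leq1$, and hence $E\log^-Z^2\leq\Delta+1$. Therefore $(\mathcal B_\Delta)$ implies
\begin{equation}\label{smallball}
P\big(Z^2\leq u\,EZ^2\big)\leq\frac{\Delta+1}{\log(1/u)},\qquad 0<u<1 .
\end{equation}

\begin{lemma}\label{lem-B}
Every Gaussian noise satisfies $(\mathcal B_\Delta)$ with $\Delta=1.3$. For each $q\geq1$ there is $\Delta_q$ such that $(\mathcal B_{\Delta_q})$ holds for every nonzero, centered, $L^2$-continuous noise with values in the sum of the first $q$ Wiener chaoses.
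\end{lemma}
\begin{proof}
Let $N$ be standard normal. Then $(c+N)^2$ has the law $\chi^2_{1+2\Pi}$, where $\Pi$ is Poisson with mean $\lambda=c^2/2$. Since $E\log\chi^2_{k+2}-E\log\chi^2_k=2/k$, Jensen's inequality gives
\[
\frac{d}{d\lambda}E\log(c+N)^2=E\frac1{\Pi+1/2}\geq\frac1{\lambda+1/2}=\frac d{d\lambda}\log(1+c^2).
\]
So the worst case is $c=0$, where $-E\log N^2<1.3$. For the second assertion, let $EZ^2=1$. By \eqref{CW}, $E\log^-Z^2\leq\int_0^\infty Cqe^{-x/(2q)}dx=2Cq^2$.
\end{proof}

In the next two lemmas, a stationary process on $[0,1]$ means the restriction of a strictly stationary process with continuous paths.

\begin{lemma}\label{lem-log}
Let $y$ be stationary on $[0,1]$, with $\sigma^2=Ey(0)^2\in(0,\infty)$ and $E\log y(0)^2\geq\log\sigma^2-\Delta$. Then for all $z>0$,
\[P\big(|y(1)|>z\|y\|\big)\leq2(\Delta+1)/z^2 .\]
\end{lemma}
\begin{proof}
Put $Q(r)=\int_0^ry(s)^2ds$, which is a.s.\ positive for $r>0$. By stationarity,
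\[
E\frac{y(r)^2}{Q(r)}=E\frac{y(1)^2}{\int_{1-r}^1y(s)^2ds}\geq E\frac{y(1)^2}{\|y\|^2}.
\]
Integrating over $r\in[\frac12,1]$, we get $E[y(1)^2/\|y\|^2]\leq2E\log(Q(1)/Q(\frac12))$. Jensen's inequality on $\Omega$ gives $E\log Q(1)\leq\log\sigma^2$. Jensen's inequality on $[0,\frac12]$ gives $E\log Q(\frac12)\geq\log\sigma^2-\Delta-\log2$. Markov's inequality finishes the proof.
\end{proof}

For Gaussian processes the critical value can be lowered according to the data. Set
\[J(y):=\sup_{\omega\in\R}|\widehat y(\omega)|,\qquad \widehat y(\omega):=\int_0^1y(r)e^{i\omega r}dr,\]
and note that $J(y)\leq\|y\|$.

\begin{lemma}\label{lem-gauss}
(i) For $\eps\in(0,1)$ there is $A_\eps\geq1$ such that, with
\begin{equation}\label{zG}
z^*(y):=z_\eps+A_\eps\big(J(y)/\|y\|\big)^{1/3}\qquad(0/0:=0),
\end{equation}
every centered stationary Gaussian process on $[0,1]$ satisfies $P(|y(1)|>z^*(y)\|y\|)\leq\eps$.

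(ii) Let $y_T$ be such processes, with $Ey_T(0)^2\to\sigma^2>0$ and $Ey_T(r)y_T(r')\to0$ for all $r\neq r'$. Then $\|y_T\|\to\sigma$ and $J(y_T)\to0$ in probability.
\end{lemma}
\begin{proof}
(i) We may assume that the variance is $1$. Let $R$ be the covariance function, $F$ the spectral measure, and $k^2=\sup_\omega E|\widehat y(\omega)|^2\in(0,1]$. Then
\[
\operatorname{Var}\|y\|^2=2\int_0^1\!\!\int_0^1R(r-r')^2drdr'=2\int E|\widehat y(\omega)|^2F(d\omega)\leq2k^2 .
\]
Put $x=k^{2/3}$ and $\delta=\eps x/8$. For some $\omega$, the real or the imaginary part of $\widehat y(\omega)$ has variance at least $k^2/4$. Hence $P(J(y)<\delta k)\leq2\delta$. Also $P(\|y\|^2>1/\delta)\leq\delta$. Outside an event of probability $3\delta$ we thus have
\[(J(y)/\|y\|)^{1/3}\geq\delta^{1/2}k^{1/3}=(\eps/8)^{1/2}x .\]
It is therefore enough to find $A$, depending only on $\eps$, such that
\begin{equation}\label{need}
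P\big(|y(1)|>(z_\eps+Ax)\|y\|\big)\leq\eps-3\delta .
\end{equation}
Suppose first that $x\leq\eps/6$. Chebyshev's inequality gives $P(\|y\|^2<1-x)\leq2k^2/x^2=2x$. Take $A$ larger than the Lipschitz constant of $x\mapsto(1-x)^{-1/2}z_{\eps-3x}$ on $[0,\eps/6]$. The left side of \eqref{need} is then at most $2x+(\eps-3x)\leq\eps-3\delta$. Suppose now that $x>\eps/6$. If also $A\eps/6\geq(10/\eps)^{1/2}$, Lemmas \ref{lem-B} and \ref{lem-log} bound the left side by $\eps/2\leq\eps-3\delta$.

(ii) By bounded convergence, $v_T^2:=\int_0^1\!\int_0^1R_T(r-r')^2drdr'\to0$. This gives $\|y_T\|\to\sigma$. Next, $J(y_T)^2\leq2\int_0^1|c(h)|dh$, where $c(h)=\int_0^{1-h}y_T(r)y_T(r+h)dr$. We have $\int_0^1|Ec(h)|dh\leq v_T$. Wick's formula and the Cauchy--Schwarz inequality give $\operatorname{Var}c(h)\leq2v_T^2$. Hence $EJ(y_T)^2\leq Cv_T\to0$.
\end{proof}

\section{Honest confidence sets}\label{sec-main}
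\subsection{Arbitrary noise with stationary increments}
Fix $\beta\in(\frac12,1)$, let $T\geq3$, and put $\Lambda=e^{\sqrt T}$. Let $\mathcal F_T$ be the set of $\vt\in[1/\log T,\log T]$ for which there is $x\in\R$ with
\begin{equation}\label{fit}
\Lambda^{-1}\leq|x|\leq\Lambda,\qquad\sup_{0\leq t\leq T}|X_t-xe^{\vt t}|\leq\Lambda .
\end{equation}
Define
\[
\mathcal D_T:=\bigcap_{\vt\in\mathcal F_T}\big[\vt-e^{-\beta\vt T},\ \vt+e^{-\beta\vt T}\big],
\]
with $\mathcal D_T=\R$ when $\mathcal F_T$ is empty.

\begin{lemma}\label{lem-count}
There is $T_1$, depending only on $\beta$, such that for $T\geq T_1$, all $\theta,\alpha\in\R$ and all $G$ satisfying $(\mathcal I)$,
\[
P_{\theta,\alpha,G}(\theta\notin\mathcal D_T)\leq\frac m{m+T-3},\qquad m:=\big(\beta-\tfrac12\big)T+4T^{2/3}+2 .
\]
\end{lemma}
\begin{proof}
For an integer $j\geq0$ put $X^j_t=X_{j+t}-e^{\theta t}X_j$. This process solves \eqref{model} with the noise $G_{j+\cdot}-G_j$, so it has the law of $X$. Call $j$ \emph{bad} if the set $\mathcal D_T$ computed from $X^j$ misses $\theta$. We shall bound the frequency of bad integers along every path. Throughout, $T$ is large in terms of $\beta$, the constants in $O(\cdot)$ are absolute, and $h=T^{2/3}$.

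\emph{Step 1: the burst attached to a bad integer.} If $j$ is bad, choose $\vt_j\in[1/\log T,\log T]$ and $x_j$ satisfying \eqref{fit} for $X^j$, with $|\vt_j-\theta|>e^{-\beta\vt_jT}$. Define $u_j\in[0,\beta T)$ by
\[e^{-\vt_ju_j}=\min(1,|\vt_j-\theta|).\]
The function $Y(t)=(X_{t+1}-e^\theta X_t)/(1+e^\theta)$ is unchanged when a multiple of $e^{\theta t}$ is added to $X$. Hence
\begin{equation}\label{Yf}
|Y(t)-f_j(t)|\leq\Lambda\ \ \text{on }[j,j+T-1],\qquad
f_j(t):=x_j\,\frac{e^{\vt_j}-e^\theta}{1+e^\theta}\,e^{\vt_j(t-j)} .
\end{equation}
We have $|e^{\vt_j}-e^\theta|=\max(e^{\vt_j},e^\theta)(1-e^{-|\vt_j-\theta|})$, and $\max(e^{\vt_j},e^\theta)/(1+e^\theta)$ lies in $[\frac12,T]$. Consequently
\begin{equation}\label{logf}
\log|f_j(t)|=\vt_j(t-j-u_j)+O(\sqrt T).
\end{equation}

\emph{Step 2: two bad integers in one window.} Let $i<j\leq i+T-2$ be bad. We claim that
\begin{align}
&|(j+u_j)-(i+u_i)|\leq h,\label{same}\\
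&j-i\geq2h\ \Longrightarrow\ u_i\geq T/2-h .\label{late}
\end{align}
Put $t_0=i+T-2$ and $S=|f_i(t_0)|$. By \eqref{logf},
\[\log S=\vt_i(T-u_i)+O(\sqrt T)\geq(1-\beta)T/\log T-O(\sqrt T).\]
By \eqref{Yf}, the ratio $f_j/f_i$ equals $1+O(\Lambda/S)$ at both $t_0$ and $t_0+1$. Comparing these two values, we obtain
\begin{equation}\label{close}
|\vt_i-\vt_j|\leq\exp\big(-\vt_i(T-u_i)+O(\sqrt T)\big)\leq1/T .
\end{equation}
Now apply \eqref{logf} to $f_i$ and $f_j$ at $t_0$. Using \eqref{close}, we get $\vt_i(j+u_j-i-u_i)=O(\sqrt T)$. Since $\vt_i\geq1/\log T$, this proves \eqref{same}.

If $j-i\geq2h$, then $u_j\leq u_i-h$ by \eqref{same}. Hence $\vt_ju_j\leq\vt_iu_i-h/\log T+1$, and so $e^{-\vt_ju_j}\geq2e^{-\vt_iu_i}$. The map $x\mapsto\min(1,|x-\theta|)$ is $1$-Lipschitz, and therefore
\[|\vt_i-\vt_j|\geq e^{-\vt_ju_j}-e^{-\vt_iu_i}\geq e^{-\vt_iu_i}.\]
Together with \eqref{close}, this gives $\vt_i(T-2u_i)\leq O(\sqrt T)$, which proves \eqref{late}.

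\emph{Step 3: counting.} Let $i$ be bad. Let $n$ be the number of bad integers in $[i,i+T-2]$, and $j^*$ the largest of them. If $j$ is one of them and $j\leq j^*-2h$, then \eqref{late} gives $u_j\geq T/2-h$. By \eqref{same} it follows that $j-i\leq(\beta-\frac12)T+2h$. Hence $n\leq m$.

Suppose that some $j'\in(j^*,j^*+T-2]$ is bad. Two applications of \eqref{same} give
\[j'\leq i+u_i+2h\leq i+T-2,\]
which contradicts the choice of $j^*$. So the next bad integer after $j^*$ exceeds $j^*+T-2\geq i+n+T-3$.

Starting from the first bad integer, we can thus cut the integers into blocks, each containing some number $n\leq m$ of bad integers and having length at least $n+T-3$. The interval $[0,N)$ then contains at most $Nm/(m+T-3)+m$ bad integers. All integers are bad with the same probability. Take expectations, divide by $N$, and let $N\to\infty$.
\end{proof}

In the next theorem $W$ is a standard Brownian motion and $P_\theta:=P_{\theta,\alpha,W}$.

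\begin{theorem}\label{thm-main}
Let $0<\eps<1/3$, and let $\beta_\eps$ be given by \eqref{beta}.

(i) Let $\frac12<\beta<\beta_\eps$. There is $T_0=T_0(\beta,\eps)$ such that $\mathcal D_T$, replaced by $\R$ for $T<T_0$, is honest over all noises satisfying $(\mathcal I)$. If $\theta>0$, the paths of $G$ grow at most polynomially and $\xi\neq0$ a.s., then almost surely, for all large $T$,
\[\mathcal D_T\subset[\theta-e^{-\beta\theta T},\ \theta+e^{-\beta\theta T}].\]

(ii) Fix $\alpha\in\R$. Let $\mathcal E_T$ be any confidence sets such that
\begin{equation}\label{ashonest}
\limsup_{T\to\infty}\ \sup_{\theta>0}\ \sup_{G\text{ satisfying }(\mathcal I)}P_{\theta,\alpha,G}(\theta\notin\mathcal E_T)\leq\eps .
\end{equation}
Then for $\beta_\eps<\beta\leq1$ and every interval $I=[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2$,
\begin{equation}\label{lower}
\liminf_{T\to\infty}\frac1{|I|}\int_IP_\theta\big(\Leb(\mathcal E_T)>e^{-\beta\theta T}\big)d\theta\ \geq\ 1-\eps\,\frac{2\beta+1}{2\beta-1}\ >0 .
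\end{equation}
In particular, $P_\theta(\Leb(\mathcal E_T)\leq e^{-\beta\theta T})\to1$ can hold only for $\theta$ in a Lebesgue null set.
\end{theorem}
\begin{proof}
(i) The bound in Lemma \ref{lem-count} tends to $(2\beta-1)/(2\beta+1)$, which is smaller than $\eps$ exactly when $\beta<\beta_\eps$. This proves honesty. By \eqref{rep}, $X_t-\xi e^{\theta t}$ grows at most polynomially. Hence $\theta\in\mathcal F_T$ for all large $T$, and the inclusion follows.

(ii) Choose $\frac12<p<q<\beta$ and put $d=q-p$. Fix $\vt\in I$. All estimates below are uniform in $\vt$.

\emph{Step 1: a noise with bursts.} Let $L=(1+d)T$. Define $\psi$ on $\R$ by
\[\psi(x)=e^{\vt x}\ \text{ for }-qT\leq x<(1-p)T,\qquad\psi(x+L)=-\psi(x).\]
Let $\Theta$ be uniform on $[pT,pT+2L)$ and independent of $W$. Then
\[G^*_t=W_t+\int_0^t\psi(s-\Theta)ds\]
satisfies $(\mathcal I)$. The event that $\Theta$ or $\Theta-L$ lies in $[pT,qT]$ has probability $d/(1+d)$. Conditionally on this event, the process \eqref{model} with parameters $(\vt,\alpha)$ and noise $G^*$ solves
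\begin{equation}\label{null}
dX_t=\big(\alpha+\vt X_t+\varsigma e^{\vt(t-u)}\big)dt+dW_t,\qquad0\leq t\leq T .
\end{equation}
Here $\varsigma$ is a fair sign, $u$ is uniform on $[pT,qT]$, and $\varsigma,u,W$ are independent. Let $N_\vt$ be the law of \eqref{null}. By \eqref{ashonest},
\begin{equation}\label{Ncover}
N_\vt(\vt\in\mathcal E_T)\geq1-\eps(1+d)/d-o(1).
\end{equation}

\emph{Step 2: the bursts imitate a change of parameter.} Put $\delta=\varsigma e^{-\vt u}$, and let $\overline P_\vt$ be the mixture of the laws $P_{\vt+\delta}$. We show that $\|\overline P_\vt-N_\vt\|_{TV}\to0$.

For a fixed value of $\delta$, let $Q_\delta$ be the law of
\[
dX_t=\big(\alpha+\vt X_t+\delta\,\Xi\,e^{\vt t}\mathbf 1_{\{t>T/2\}}\big)dt+dW_t,\qquad\Xi:=e^{-\vt T/2}X_{T/2}.
\]
Write $\theta=\vt+\delta$ and note that $T\delta\to0$. Under $P_\theta$ we have $EX_t^2\leq Ce^{\vt T}$ for $t\leq T/2$. For $t>T/2$, the variable $X_t-e^{\theta(t-T/2)}X_{T/2}$ has the law of $X_{t-T/2}$, and
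\[|e^{\theta(t-T/2)}-e^{\vt(t-T/2)}|\leq C|\delta|Te^{\vt T/2}.\]
Hence \eqref{girs} gives
\[
\|P_\theta-Q_\delta\|_{TV}^2\leq C\delta^2T\big(e^{\vt T}+\delta^2T^2e^{2\vt T}\big).
\]
This tends to $0$ uniformly in $\delta$, because $\delta^2e^{\vt T}\leq e^{-(2p-1)\theta_1T}$.

Under $Q_\delta$ the law of the path on $[0,T/2]$ does not depend on $\delta$. Mix over $\delta$ and condition on this part of the path. The added drift on $(T/2,T]$ is then $\varsigma'e^{\vt(t-u')}$, where $\varsigma'$ is a fair sign independent of $u'=u-\vt^{-1}\log|\Xi|$. The variable $\Xi$ is Gaussian, with bounded mean and with variance bounded above and below. So $E\big|\log|\Xi|\big|\leq C$. Since $u$ is uniform on an interval of length $dT$, replacing $u'$ by $u$ costs at most $C/T$ in total variation.

The resulting law differs from $N_\vt$ only by the absence of the drift $\varsigma e^{\vt(t-u)}$ on $[0,T/2]$. The squared $L^2$ norm of this drift is at most $Ce^{-(2p-1)\theta_1T}$. A second use of \eqref{girs} proves the claim.

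\emph{Step 3: from coverage to length.} We have $\overline P_\vt=\int k(\vt,\theta)P_\theta\,d\theta$, where
\[
k(\vt,\theta)=\frac{\mathbf 1\{e^{-q\vt T}\leq|\theta-\vt|\leq e^{-p\vt T}\}}{2dT\vt\,|\theta-\vt|}.
\]
Integrate \eqref{Ncover} over $\vt\in I$. By Step 2 and Fubini's theorem,
\begin{equation}\label{fub}
\int E_\theta\Big[\int_{\mathcal E_T\cap I}k(\vt,\theta)d\vt\Big]d\theta\geq|I|\big(1-\eps(1+d)/d\big)-o(1).
\end{equation}
If $\vt\in I$ and $k(\vt,\theta)\neq0$, then $T|\theta-\vt|=o(1)$. In that case $\theta$ lies within $o(1)$ of $I$, and $\frac12e^{-q\theta T}\leq|\theta-\vt|\leq2e^{-p\theta T}$. It follows that
\[\int_Ik(\vt,\theta)d\vt\leq1+o(1),\qquad\sup_{\vt\in I}k(\vt,\theta)\leq Ce^{q\theta T}.\]
The inner integral in \eqref{fub} is therefore at most
\[(1+o(1))\,\mathbf 1\{\Leb(\mathcal E_T)>e^{-\beta\theta T}\}+Ce^{-(\beta-q)\theta T}.\]
Letting $T\to\infty$, and then $p\downarrow\frac12$ and $q\uparrow\beta$, we obtain \eqref{lower}.

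Finally, let $B$ be the set of $\theta$ for which the probability in \eqref{lower} tends to $0$ along integer $T$. By dominated convergence, $B$ occupies at most the fraction $\eps(2\beta+1)/(2\beta-1)<1$ of every interval. By Lebesgue's density theorem, $B$ is null.
\end{proof}

\begin{remark}
Suppose that a set has length $O_P(e^{-\theta T})$ under Brownian noise for every $\theta>0$. Then part (ii), with $\beta$ close to $1$, shows that the lower limit of its worst coverage over $(\mathcal I)$ is at most $2/3$. This is so even if $\alpha$ is known. Qualitative moment or regularity assumptions do not help, since each $G^*$ is a Brownian motion plus an independent bounded Lipschitz process. The proof does use that the class contains no known bound on the size of this perturbation.
\end{remark}

\subsection{Anti-concentrated noise}
We now invert a self-normalized test. We say that $y\in C[0,1]$ is \emph{accepted} if
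\[|y(1)|\leq z(y)\|y\| .\]
Under $(\mathcal B_\Delta)$ we use the constant $z=(2(\Delta+1)/\eps)^{1/2}$. For Gaussian noises we may use $z=z^*$ from \eqref{zG}. In both cases $z$ is bounded by a constant $\bar z\geq1$.

For a candidate $\vt\in\R$, put $w=T/2$, $\kappa=\max(|\vt|,8/T)$ and
\[
\varphi_\vt(u)=e^{-\kappa u}-\frac{1-e^{-\kappa w}}{\kappa w},\qquad0\leq u\leq w .
\]
Then $\int_0^w\varphi_\vt(u)du=0$. For $r\in[0,1]$, define $t=t(r)$ and $b=b(r)$ by
\[
t=\tfrac{1+r}2\,T,\quad b=1\quad\text{under }(\mathcal I);\qquad\quad
t=2^{r-1}T,\quad b=2^{r-1}\quad\text{under }(\mathcal S_\eta).
\]
In both cases $\frac12\leq b\leq1$ and $T-t\geq(1-r)T/2$. Set
\[
y^\vt(r):=b^{-\eta}\int_{t-bw}^t\varphi_\vt\Big(\frac{t-s}b\Big)(dX_s-\vt X_sds),\qquad
\mathcal C_T:=\{\vt\in\R:y^\vt\text{ is accepted}\}.
\]
Under $(\mathcal I)$ the factor $b^{-\eta}$ equals $1$. Under $(\mathcal S_\eta)$ and for $T>1$ we also set
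\[
y^{\vt,a}(r):=T^{-\eta r}\Big(X_{T^r}-aT^r-\vt\int_0^{T^r}X_sds\Big),\qquad
\mathcal R_T:=\{(\vt,a):\vt\in\mathcal C_T,\ y^{\vt,a}\text{ is accepted}\}.
\]
For $T\leq1$ we take $\mathcal R_T=\mathcal C_T\times\R$.

The next lemma is pathwise. It uses the notation
\[
U_t^*=\sup_{0<h\leq t}\frac1h\int_0^h|U_{t-v}|dv,\qquad M(r)=8U^*_t+2|U_{t-bw}|,\qquad
\widehat\varphi_\vt(x)=\int_0^w\varphi_\vt(u)e^{-xu}du .
\]

\begin{lemma}\label{lem-loc}
Let $\theta T\geq144\bar z^2$, and suppose that \eqref{rep} holds with $\xi\neq0$. For every $\vt\in\R$,
\begin{equation}\label{dec}
y^\vt=H(\vt)g^\vt+n^\vt,\qquad H(\vt):=(\theta-\vt)\,\xi e^{\theta T}\widehat\varphi_\vt(\theta),
\end{equation}
where $g^\vt(1)=1$, $\|g^\vt\|\leq6/\sqrt{\theta T}$ and $|n^\vt|\leq M$. Moreover, if
\[\rho:=\frac{6(M(1)+\bar z\|M\|)}{|\xi|e^{\theta T}}\leq\frac12,\]
then $\mathcal C_T\subset[\theta-4\theta\rho,\theta+4\theta\rho]$.
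\end{lemma}
\begin{proof}
Write $\varphi=\varphi_\vt$. Insert \eqref{rep} in the definition of $y^\vt$. The constant $\mu$ disappears because $\varphi$ has integral zero. We obtain \eqref{dec} with
\[g^\vt(r)=b^{1-\eta}e^{-\theta(T-t)}\widehat\varphi_\vt(b\theta)/\widehat\varphi_\vt(\theta)\]
and, after integration by parts,
\begin{equation}\label{noise}
n^\vt(r)=-b^{-\eta}\Big(\varphi(0)U_t-\varphi(w)U_{t-bw}+\int_0^w\big(\varphi'(u)-b\vt\varphi(u)\big)U_{t-bu}du\Big).
\end{equation}
We have $|\varphi|\leq1$ and $|U_t|\leq U_t^*$. Also $|\varphi'-b\vt\varphi|\leq2\kappa e^{-\kappa u}+1/w$, which is a decreasing function of total mass at most $3$ on $[0,w]$. So the integral in \eqref{noise} is at most $3U_t^*$ in absolute value. Since $b^{-\eta}\leq2$, we get $|n^\vt|\leq M$.

For $x>0$ we have $0\leq\widehat\varphi_\vt(x)\leq1/(\kappa+x)$. The lower bound holds because $\varphi$ is decreasing with integral zero. Since $\kappa w\geq4$ and $\theta w\geq4$,
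\[
\widehat\varphi_\vt(\theta)\geq\big(1-e^{-(\kappa+\theta)w}\big)\Big(\frac1{\kappa+\theta}-\frac1{\kappa\theta w}\Big)\geq\frac1{3(\kappa+\theta)} .
\]
Hence $0\leq g^\vt(r)\leq6e^{-\theta T(1-r)/2}$, which gives the bound on $\|g^\vt\|$.

If $\vt\in\mathcal C_T$, then $|H(\vt)|-M(1)\leq\frac12|H(\vt)|+\bar z\|M\|$. This yields $|\theta-\vt|\leq\rho(\kappa+\theta)$. As $\kappa\leq\theta+|\theta-\vt|$, the last assertion follows.
\end{proof}

\begin{theorem}\label{thm-rate}
Let $\eps\in(0,1)$. Assume either that $G$ satisfies $(\mathcal B_\Delta)$ and $z=(2(\Delta+1)/\eps)^{1/2}$, or that $G$ is a Gaussian noise and $z=z^*$.

(i) Under $(\mathcal I)$ or $(\mathcal S_\eta)$, for all $T>0$ and $\theta,\alpha\in\R$, we have $P(\theta\in\mathcal C_T)\geq1-\eps$. Under $(\mathcal S_\eta)$ we also have $P((\theta,\alpha)\in\mathcal R_T)\geq1-2\eps$.

(ii) For every $\delta>0$ there is $A$, depending only on $\eps$, $\delta$ and $\Delta$, with the following property. For every such $G$ satisfying $(\mathcal I)$, every $\alpha$, and all $\theta,T$ with $\theta T\geq A$,
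\[
\mathcal C_T\subset\big[\theta-A\theta e^{-\theta T},\ \theta+A\theta e^{-\theta T}\big]\quad\text{with probability at least }1-\delta .
\]

(iii) The order $\theta e^{-\theta T}$ is optimal. If a set has level $1-\eps$ for $G=W$, $\alpha=0$ and all $\theta>0$, then for every $x>0$ its diameter is at least $x\theta e^{-\theta T}$ with $P_{\theta,0,W}$-probability at least $1-2\eps-x/4$.
\end{theorem}
\begin{proof}
(i) At $\vt=\theta$ we have $dX_s-\vt X_sds=\alpha\,ds+dG_s$, and $\alpha$ disappears. Under $(\mathcal I)$, $y^\theta(r)$ is a fixed linear functional of the shifted increments of $G$. Under $(\mathcal S_\eta)$, it is a fixed linear functional of $b^{-\eta}G_{b\,\cdot}$ with $b=2^{r-1}$. In both cases $y^\theta$ is stationary. Under $(\mathcal S_\eta)$ so is $y^{\theta,\alpha}(r)=T^{-\eta r}G_{T^r}$, which is the Lamperti transform of $G$. A path that vanishes identically is accepted. In all other cases Lemma \ref{lem-log} or Lemma \ref{lem-gauss}(i) applies.

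(ii) The $L^2(\Omega)$ norm of $G_t$ grows at most linearly, so \eqref{rep} holds and $U$ is stationary. Let $\sigma^2=EU_0^2$. It is positive, since otherwise $G\equiv0$ by \eqref{rep}. By \eqref{max}, $EM(r)^2\leq(18\sigma)^2$ for every $r$. Also $E\xi^2=\mu^2+\sigma^2\geq\sigma^2$. Markov's inequality and \eqref{smallball} now give a constant $A'=A'(\eps,\delta,\Delta)$ such that $\rho\leq A'e^{-\theta T}$ with probability at least $1-\delta$. It remains to apply Lemma \ref{lem-loc}.

(iii) Let $\theta'=\theta+x\theta e^{-\theta T}$. Since $EX_t^2\leq e^{2\theta t}/(2\theta)$, inequality \eqref{girs} gives $\|P_{\theta,0,W}-P_{\theta',0,W}\|_{TV}\leq x/4$. So the set contains both $\theta$ and $\theta'$ with probability at least $1-2\eps-x/4$.
\end{proof}

\begin{remark}
Part (i) includes $\theta\leq0$. Rejecting $\theta\leq0$ when $\mathcal C_T\subset(0,\infty)$ is therefore a test of explosiveness with finite-sample level $\eps$ over all Gaussian noises with stationary increments. By (ii), its power tends to $1$ as $\theta T\to\infty$, uniformly over these noises. This covers mildly explosive parameters.
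\end{remark}

\begin{remark}\label{rem-eta}
The index $\eta$ need not be known. Under $(\mathcal S_\eta)$ and $(\mathcal B_\Delta)$, the variables $\log|2^{n\eta}G_{2^{-n}}|$ are identically distributed and integrable, hence $o(n)$ almost surely. Since $X_t-G_t=O(t)$ as $t\to0$, we get $\eta=-\lim_nn^{-1}\log_2|X_{2^{-n}}|$ almost surely.
\end{remark}

\subsection{Gaussian noise}
To describe the limiting shape of $\mathcal C_T$ and $\mathcal R_T$ we use the following conditions.
\begin{itemize}
\item[$(\mathcal H_1)$] $E(G_t-G_s)^2\leq c|t-s|^{2\gamma}$ for some $c>0$, some $\gamma\in(0,1)$ and all $s,t\geq0$.
\item[$(\mathcal H_2)$] $EV_T^2\to\sigma_G^2>0$ as $T\to\infty$.
\item[$(\mathcal H_3)$] For fixed $u,v>0$, $E[(G_s-G_{s-u})(G_t-G_{t-v})]\to0$ as $s\to\infty$ and $t-s\to\infty$.
\item[$(\mathcal H_4)$] $T^{-\eta}E(G_1G_T)\to0$ as $T\to\infty$.
\end{itemize}
Conditions $(\mathcal H_1)$, $(\mathcal H_2)$ and $(\mathcal H_4)$ are among those of \cite{EE}, and $(\mathcal H_3)$ replaces their asymptotic independence condition. None of them is needed for coverage. Under $(\mathcal S_\eta)$ we have $\lambda_G^2=EG_1^2$.

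Let $\mathcal W_T$ be a random interval or rectangle. We write $\mathcal A_T\simeq\mathcal W_T$ if, for each $\delta\in(0,1)$ and with probability tending to $1$, the set $\mathcal A_T$ lies between the dilations of $\mathcal W_T$ about its center by the factors $1-\delta$ and $1+\delta$.

\begin{theorem}\label{thm-gauss}
Let $\theta>0$, $\alpha\in\R$ and $z=z^*$. Let $G$ be a Gaussian noise satisfying $(\mathcal I)$ or $(\mathcal S_\eta)$, and assume $(\mathcal H_1)$--$(\mathcal H_3)$. Then, as $T\to\infty$,
\[
\mathcal C_T\simeq\Big[\widetilde\theta_T\pm\frac{2\theta\sigma_Gz_\eps}{|X_T|}\Big].
\]
In the case $(\mathcal S_\eta)$, if $(\mathcal H_4)$ also holds, then
\[
\mathcal R_T\simeq\Big[\widetilde\theta_T\pm\frac{2\theta\sigma_Gz_\eps}{|X_T|}\Big]\times\Big[\widetilde\alpha_T\pm\frac{\lambda_Gz_\eps}{T^{1-\eta}}\Big],
\]
and the set of values $a/\vt$ over $\mathcal R_T$ is $\simeq[\widetilde\mu_T\pm\lambda_Gz_\eps\theta^{-1}T^{\eta-1}]$.
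\end{theorem}
\begin{proof}
The Gaussian variable $U_0$ is nondegenerate. Under $(\mathcal I)$ this was shown above. Under $(\mathcal S_\eta)$, if $\int_0^\infty e^{-\theta s}G_sds$ vanished a.s.\ for one $\theta$, it would vanish for all $\theta$ by scaling, and $G$ would be zero. Thus $\xi\neq0$ a.s. By \cite[Lemma 2.2]{EE}, $(\mathcal H_1)$ implies $G_t=o(t)$ a.s. The expansions \eqref{LS} are established in the proof of \cite[Theorem 3.2]{EE}, and their derivation uses only $(\mathcal H_1)$ and $\xi\neq0$.

\emph{Step 1: a common argument.} Let $y_T$ satisfy the assumptions of Lemma \ref{lem-gauss}(ii) with limit $\sigma$. Consider a family of paths $y=y_T+Hg+e$, with $H\in\R$ and $g(1)=1$. Suppose that $\|g\|\to0$ and $\sup|e|\to0$ in probability, uniformly over the family.

If $y$ is accepted, then $|H|\leq O_P(1)+\bar z|H|\,\|g\|$, so $H=O_P(1)$. The same conclusion holds if $|y(1)|\leq z_\eps\sigma$. When $H=O_P(1)$ we have $\|y-y_T\|\to0$. Hence $\|y\|\to\sigma$ and $J(y)\leq J(y_T)+\|y-y_T\|\to0$, so that $z^*(y)\|y\|\to z_\eps\sigma$. Uniformly over the family, acceptance is therefore equivalent to
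\begin{equation}\label{acc}
|y(1)|\leq z_\eps\sigma+o_P(1).
\end{equation}

\emph{Step 2: the parameter $\theta$.} For $x>0$ put
\begin{equation}\label{Vx}
V_t^x:=\int_0^te^{-x(t-s)}dG_s=x\int_0^\infty e^{-xu}\big(G_t-G_{(t-u)^+}\big)du .
\end{equation}
By $(\mathcal H_1)$, these variables are bounded in $L^2(\Omega)$ for $x\in[\theta,2\theta]$. The constant in $\varphi_\theta$ is $O(1/T)$. Hence, in $L^2(\Omega)$,
\[y^\theta(r)=b^{-\eta}V_t^{\theta/b}+O(T^{\gamma-1}).\]
In particular $y^\theta(1)=V_T+o_P(1)$. By $(\mathcal H_2)$, $(\mathcal H_3)$ and dominated convergence in \eqref{Vx}, the processes $y^\theta$ satisfy the assumptions of Lemma \ref{lem-gauss}(ii) with $\sigma=\sigma_G$.

Since $\sup_{t\leq T}|U_t|=O(T)$ a.s., Lemma \ref{lem-loc} shows that eventually
\[\mathcal C_T\subset I_T:=[\theta-T^2e^{-\theta T},\theta+T^2e^{-\theta T}].\]
On $I_T$, the derivative of \eqref{noise} with respect to $\vt$ is bounded by a power of $T$. Hence $n^\vt-n^\theta\to0$ uniformly in $r$ and $\vt\in I_T$. Note that $n^\theta=y^\theta$. Moreover $\widehat\varphi_\vt(\theta)\to1/(2\theta)$ uniformly on $I_T$, so that
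\[H(\vt)=(1+o(1))X_T(\theta-\vt)/(2\theta).\]
Step 1 applies to \eqref{dec}. When $H(\vt)=O_P(1)$, the first expansion in \eqref{LS} gives
\[y^\vt(1)=X_T(\widetilde\theta_T-\vt)/(2\theta)+o_P(1).\]
With \eqref{acc}, this proves the first assertion.

\emph{Step 3: the parameters $\alpha$ and $\mu$.} We have
\[
y^{\vt,a}(r)=T^{-\eta r}G_{T^r}+(\alpha-a)T^{1-\eta}\,T^{-(1-\eta)(1-r)}+(\theta-\vt)T^{-\eta r}\int_0^{T^r}X_sds .
\]
By self-similarity and $(\mathcal H_4)$, the first term satisfies the assumptions of Lemma \ref{lem-gauss}(ii) with $\sigma=\lambda_G$. The second is of the form $Hg$, with $H=(\alpha-a)T^{1-\eta}$ and $\|g\|^2=O(1/\log T)$. For $\vt\in\mathcal C_T$, Step 2 gives $\theta-\vt=O_P(e^{-\theta T})$. So the third term is at most
\[O_P(1)\sup_{1\leq t\leq T}t^{-\eta}e^{-\theta(T-t)}\longrightarrow0 .\]
By \eqref{LS}, $y^{\vt,a}(1)=T^{1-\eta}(\widetilde\alpha_T-a)+o_P(1)$, and \eqref{acc} proves the assertion on $\mathcal R_T$. Finally, on $\mathcal R_T$ we have $a/\vt-\widetilde\mu_T=(a-\widetilde\alpha_T)/\theta+O_P(e^{-\theta T})$, which gives the last assertion.
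\end{proof}

\begin{remark}
For $\alpha$, self-similarity cannot be replaced by $(\mathcal I)$. This is the familiar obstruction for a mean \cite{BS,PP}. Let $\eps<1/2$, and let $\mathcal E_T$ be intervals for $\alpha$ that are honest over Gaussian noises satisfying $(\mathcal I)$. Fix $\theta$. Let $B$ be the set of $\alpha$ for which their length tends to $0$ in $P_{\theta,\alpha,W}$-probability along integer $T$. We claim that $B$ is null.

Let $N$ be standard normal and independent of $W$. With parameter $\alpha_0$ and noise $W_t+sNt$, the law of $X$ is the mixture of the laws $P_{\theta,\alpha,W}$ with $\alpha\sim\mathcal N(\alpha_0,s^2)$. For $\alpha\in B\setminus\{\alpha_0\}$ we have $\limsup P_{\theta,\alpha,W}(\alpha_0\in\mathcal E_T)\leq\eps$. Honesty at $\alpha_0$ then forces $\mathcal N(\alpha_0,s^2)(B)\leq\eps/(1-\eps)<1$ for all $\alpha_0$ and $s$. So $B$ has no density point.
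\end{remark}

\section{Applications to Vasicek processes}\label{sec-appl}
The three Gaussian examples of \cite{EE} are handled by one criterion. Covariance conditions of this type are also used in \cite{CGL}.

\begin{lemma}\label{lem-ex}
Let $G$ be a Gaussian noise satisfying $(\mathcal H_1)$. Suppose that
\[E(G_sG_t)=R_0(s,t)-\tfrac k2|t-s|^{2\eta},\qquad|\partial_s\partial_tR_0(s,t)|\leq C(st)^{\eta-1},\]
where $k>0$, $\eta\in(0,1)$ and $R_0$ is $C^2$ on $(0,\infty)^2$. Then $(\mathcal H_2)$ and $(\mathcal H_3)$ hold, with $\sigma_G^2=k\eta\Gamma(2\eta)\theta^{-2\eta}$.
\end{lemma}
\begin{proof}
Fix $u,v$ and let $s,t\to\infty$. The covariance in $(\mathcal H_3)$ equals $k$ times that of a fractional Brownian motion of index $\eta$, up to $O((st)^{\eta-1})$. This gives $(\mathcal H_3)$. Taking $s=t$ and using dominated convergence in \eqref{Vx}, we get
\[
EV_T^2\to\frac{k\theta^2}2\int_0^\infty\!\!\int_0^\infty e^{-\theta(u+v)}\big(u^{2\eta}+v^{2\eta}-|u-v|^{2\eta}\big)dudv=\frac{k\eta\Gamma(2\eta)}{\theta^{2\eta}}.\qedhere
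\]
\end{proof}

\subsection{Fractional, subfractional and bifractional Vasicek processes}
For $H\in(0,1)$ and $K\in(0,1]$, these three noises correspond to the following data.
\[
\begin{array}{l|c|c|c|c}
&R_0(s,t)&\eta&k&\lambda_G^2\\\hline
\text{fractional}&\frac12(s^{2H}+t^{2H})&H&1&1\\
\text{subfractional}&s^{2H}+t^{2H}-\frac12(s+t)^{2H}&H&1&2-2^{2H-1}\\
\text{bifractional}&2^{-K}(s^{2H}+t^{2H})^K&HK&2^{1-K}&1
\end{array}
\]
Each satisfies $(\mathcal S_\eta)$, and also $(\mathcal H_1)$ and $(\mathcal H_4)$ by \cite[Section 4]{EE}. The bound on $\partial_s\partial_tR_0$ follows from $x+y\geq2\sqrt{xy}$. Theorems \ref{thm-rate} and \ref{thm-gauss} and Remark \ref{rem-eta} yield the following result.

\begin{proposition}
Let $G$ be any of these three noises, multiplied by an unknown constant $c>0$. The region $\mathcal R_T$ built with $z^*$ requires no knowledge of the type of noise or of $c,H,K$. It covers $(\theta,\alpha)$ with probability at least $1-2\eps$ for every $T$. For $\theta>0$ it is asymptotically the product of the intervals \eqref{wald}, with $\sigma_G^2=c^2k\eta\Gamma(2\eta)\theta^{-2\eta}$ and with $\lambda_G^2$ equal to $c^2$ times the tabulated value.
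\end{proposition}

In the bifractional case the factor $2^{1-K}$ is absent from the value of $\sigma_G^2$ printed in the arXiv version of \cite{EE}. The construction of $\mathcal R_T$ does not use this value.

\subsection{Hermite Vasicek process}
A Hermite process of order $q$ is centered, has a continuous version, satisfies $(\mathcal I)$, and lies in the $q$th Wiener chaos; see \cite{NT} for the associated Vasicek model. Lemma \ref{lem-B} and Theorem \ref{thm-rate} give the following.

\begin{proposition}
Fix $q\geq1$. The set $\mathcal C_T$, built under $(\mathcal I)$ with $\Delta=\Delta_q$, is honest over all nonzero finite linear combinations of independent Hermite processes of order at most $q$, whatever their coefficients and Hurst indices. Its diameter is $O_P(\theta e^{-\theta T})$ as $\theta T\to\infty$, uniformly over this class and over $\alpha$.
\end{proposition}

\section{Appendix: three standard inequalities}
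Let $P$ and $Q$ be the laws on $C[0,T]$ of the solutions, started at $0$, of $dX_t=f_t(X)dt+dW_t$ and $dX_t=\tilde f_t(X)dt+dW_t$. Suppose that the drifts are non-anticipating and affine, with bounded coefficients. Girsanov's theorem \cite[Chapter 7]{LSh} and Pinsker's inequality give
\begin{equation}\label{girs}
\|P-Q\|_{TV}^2:=\sup_A|P(A)-Q(A)|^2\leq\frac14E_P\int_0^T\big(f_t(X)-\tilde f_t(X)\big)^2dt .
\end{equation}
If $U$ is a continuous, stationary, square-integrable process, the maximal ergodic theorem \cite[Chapter 1]{Krengel} gives
\begin{equation}\label{max}
E(U_t^*)^2\leq4EU_0^2 .
\end{equation}
Finally, let $Z\neq0$ be a polynomial of degree at most $q$ in Gaussian variables, or an $L^2$ limit of such polynomials. By the Carbery--Wright inequality \cite{CW}, there is an absolute constant $C$ such that
\begin{equation}\label{CW}
P\big(|Z|\leq u\,(EZ^2)^{1/2}\big)\leq Cq\,u^{1/q},\qquad u>0 .
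\end{equation}

\end{document}
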